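# Liveness Synthesis without Determinization: Lasso Finding for Finite and Recursive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso-finding (Ramsey-based) algorithms verify liveness properties using two operations: composing elements of a finite monoid, and testing whether a pair of elements is accepting. We ask what synthesis costs when the specification is given by explicit tables for these operations. We present an algorithm that solves finite games in space polynomial in the arena and the tables, although equivalent deterministic automata may be exponentially larger, even with Muller acceptance. The problem is PSPACE-complete for finite games and EXPTIME-complete for ω-context-free and pushdown games. The same holds for specifications given as saturated families of DFAs. Determinizing first yields only EXPTIME and 2EXPTIME, respectively. If the DFA may read the period of a lasso twice instead of once, finite games become EXPTIME-hard.

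## 1 Introduction

Refinement loops for program analysis repeatedly compare a program with a growing ω-regular specification, so the representation of that specification matters. Meyer, Muskalla, and Neumann [18] study this comparison for recursive programs and use two representations. For verification, they summarize words by *boxes*, the elements of the transition monoid of a Büchi automaton, and test whether pairs of boxes form *lassos*. For synthesis, they determinize the automaton and solve a parity game.

We ask whether boxes and lassos suffice for synthesis, and at what price. Assume the specification comes as a *lasso table*, consisting of the multiplication table of the boxes and the list of lassos. *Synthesis from lassos* is the problem of deciding, given a game and a lasso table, whether player prover can enforce the specification against player refuter.

Our contribution is a lasso-finding algorithm for games, together with matching lower bounds.

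| Games | By determinizing first | This paper |
|---|---|---|
| finite | in EXPTIME | PSPACE-complete |
| ω-context-free, pushdown | in 2EXPTIME | EXPTIME-complete |

For finite games, we cut plays into *phases*. A phase lasts as long as it can still be completed to a loop that favors the opponent. By Ramsey's theorem, a player who completes infinitely many phases wins. A single phase is a game of the same kind with the roles exchanged, which gives a recursive procedure. The recursion depth is at most linear in the number of boxes, so polynomial space suffices.

For recursive programs, we summarize calls by boxes and apply the procedure to the resulting finite game. When started from a Büchi automaton, this solves the synthesis problem of [18] in 2EXPTIME without a parity automaton. For that input we match the optimal complexity class but do not improve the known running times.

Both rows of the table extend to *saturated families of DFAs*, a representation by ultimately periodic words that is used in automata learning. These families can be exponentially smaller than deterministic parity automata, and their Boolean operations are polynomial [1]. We also locate a limit of the approach. If a DFA decides membership of $uv^\omega$ from $vv$ instead of $v$, finite games are EXPTIME-hard.

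**Related Work.** Lasso finding is an established technique for inclusion problems [10, 18]. Boxes have been used for games over finite words [11] and for simulation games with unbounded buffers [13]. Safraless synthesis [14] avoids determinization by means of ranks and universal co-Büchi automata. We are not aware of an earlier classification of games whose condition is a lasso table (equivalently, a finite ω-semigroup [19]) or a family of DFAs.

Both representations can be translated to deterministic automata at exponential cost [1, 2]. An algebraic determinization appears in [8]. The closest construction is that of Bohn and Löding [2], which is related to the natural colors of Ehlers and Schewe [9]. It tracks one segment of the word per priority, much as our nested phases do, and is exponential only in the number of priorities. Our gain over it is in space: the product of the levels is never built.

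The shape of our recursion follows the algorithms of McNaughton [17] and Zielonka [23] for Muller games. Their polynomial space bound does not transfer through an automaton, by Proposition 3. Our depth measure is a variant of Wagner's chains [21, 5]. The PSPACE lower bound adapts a game of Hunter and Dawar [12]. The treatment of recursion is Walukiewicz's reduction [22], with summaries in place of priorities as in [15].

## 2 Boxes and Lassos

Let $S$ be a finite semigroup. A *contraction* of an infinite sequence over $S$ is obtained by cutting it into finite non-empty blocks and multiplying out each block. A *specification* is a set $\mathit{Acc}\subseteq S^\omega$ such that a sequence and any of its contractions are both in $\mathit{Acc}$ or both outside. Together with a morphism $h:T^+\to S$, it defines the language of words $a_1a_2\ldots$ with $h(a_1)h(a_2)\ldots\in\mathit{Acc}$. The languages obtained this way are the ω-regular ones [19].

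We add a fresh neutral element to obtain the monoid $M=S\cup\{\mathrm{id}\}$ of *boxes*, and set $h(\varepsilon)=\mathrm{id}$. An infinite sequence over $M$ is accepted if deleting all occurrences of $\mathrm{id}$ leaves a finite sequence or a member of $\mathit{Acc}$. This extension is again invariant under contraction, and we keep the name $\mathit{Acc}$.

A box $\sigma$ is a *prefix* of $m$ if $m\in\sigma M$. A *loop* of $\tau$ is an idempotent $e$ with $\tau e=\tau$. Such a pair $(\tau,e)$ is a *lasso* if $\tau e^\omega\in\mathit{Acc}$. We say that the pair *favors* prover if it is a lasso, and refuter otherwise.

We use the following standard consequence of Ramsey's theorem [19].

**Lemma 1.** *Given a sequence in $M^\omega$ and an infinite set of cut points, there is a contraction $\tau e^\omega$ that cuts only at these points and in which $e$ is a loop of $\tau$.*

Hence the lassos determine $\mathit{Acc}$. A *lasso table* lists the multiplication of $M$, the lassos, and the boxes of the letters. We always assume that it stems from a specification.

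For a Büchi automaton with $n$ states, the box of a non-empty word records, for each pair of states, whether the word labels a path between them and whether some such path visits a final state. The resulting table defines the language of the automaton, has at most $3^{n^2}+1$ boxes, and is computable in exponential time [10, 18].

**Example 2.** Let $L_k$ be the language over $\{a_i,b_i\mid 1\le i\le k\}$ in which the letters of the largest recurring index $i$ eventually alternate between $a_i$ and $b_i$.

The box of a word records its largest index $i$. If the letters of index $i$ alternate, it also records the first and the last of them. Otherwise it records a failure. This gives $5k+1$ boxes. For $k=1$, they are $\mathrm{id},\rho_a,\rho_b,\rho_{ab},\rho_{ba}$, and the failure $\bot$. A pair $(\tau,e)$ with $e$ a loop of $\tau$ is a lasso iff $e\neq\bot$.

The example shows that determinization is expensive for all the usual acceptance conditions.

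**Proposition 3.** *Every deterministic automaton for $L_k$ whose acceptance depends only on the set of recurring transitions has at least $2^k$ states.*

## 3 Lasso Finding for Games

A *finite game* has vertices $V$, each owned by prover or refuter, an initial vertex, and edges $E\subseteq V\times M\times V$. The owner of the current vertex picks an edge and loses if there is none. Prover wins an infinite play iff its labels form a sequence in $\mathit{Acc}$. Edges labeled by letters or by $\varepsilon$ are read through $h$. We write $\bar P$ for the opponent of player $P$.

The recursion works on games that may stop early.

**Definition 4.** A *subgame* $(P,\tau,\Lambda,X)$ consists of a player $P$, a box $\tau$, a set $\Lambda\subseteq M$ closed under prefixes, and a set $X\subseteq V\times(M\setminus\Lambda)$. The *position* of a play is the pair $(v,m)$ of the current vertex and the product of the labels so far.

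The play stops as soon as a move leads to a position with $m\notin\Lambda$. Player $P$ then wins iff this position is in $X$. An infinite play with labels $a_1a_2\ldots$ is won by prover iff $\tau a_1a_2\ldots\in\mathit{Acc}$. As before, a player who cannot move loses.

The original game is $(\text{prover},\mathrm{id},M,\emptyset)$. If $\Lambda=\emptyset$, a subgame lasts at most one move. Otherwise $\mathrm{id}\in\Lambda$, and for $m\in\Lambda$ we define

$$\Lambda_m=\{\sigma\in M\mid \sigma\text{ is a prefix of a loop } e \text{ of } m\text{ such that }(\tau m,e)\text{ favors }\bar P\}.$$

A *phase* that starts in position $(v,m)$ is completed by the first move after which the product of the phase's own labels lies outside $\Lambda_m$. The first phase starts with the play, and each further phase starts where the previous one was completed.

**Lemma 5.** *In a subgame $(P,\tau,\Lambda,X)$ with $\Lambda\ne\emptyset$, (1) a move that stops the play also completes a phase, and (2) every play with infinitely many phases is won by $P$.*

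Player $P$ therefore only has to survive one phase after the other. This is a greatest fixed point, and each phase is a subgame for $\bar P$.

```
Solve(P, τ, Λ, X):
  if Λ = ∅:
    return the v of P with some edge (v,a,v') such that (v',a) ∈ X,
       and the v of the opponent with (v',a) ∈ X for all edges (v,a,v')
  Z := V × Λ
  repeat
    Z' := Z
    for each m ∈ Λ:
      X_m := { (v,σ) | σ ∉ Λ_m and (v,mσ) ∉ Z' ∪ X }
      Z   := Z \ ( Solve(opponent of P, τm, Λ_m, X_m) × {m} )
  until Z = Z'
  return { v | (v,id) ∈ Z }
```

The procedure accesses the specification only by composing boxes and testing for lassos.

**Example 6.** Take the table for $L_1$. In the initial call, $\Lambda_\bot=M$ and all other sets $\Lambda_m$ are empty. The call for $m=\bot$ belongs to refuter. There, the loops of $\bot$ that favor prover are $\mathrm{id}$, $\rho_{ab}$, and $\rho_{ba}$, so the next set is $M\setminus\{\bot\}$. On this third level, prover wins every play that keeps the letters alternating forever, and all further calls are base cases.

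**Lemma 7.** *If a call of Solve terminates, then $P$ wins the subgame from all returned vertices and $\bar P$ wins it from all others.*

As the example shows, $\Lambda$ need not shrink from one call to the next. Termination rests on the structure that a stack of calls induces in the monoid.

**Definition 8.** A *nest* is a sequence $(\sigma_1,e_1),\ldots,(\sigma_k,e_k)$ such that

- $e_i$ is a loop of $\sigma_i$,
- $\sigma_{i+1}$ is a prefix of $e_i$, and
- the pairs $(\sigma_1\cdots\sigma_i,\,e_i)$ favor the two players alternately.

The *depth* $d$ of the table is the maximal length of a nest.

**Lemma 9.** *(1) Every nest satisfies $Me_1M\subsetneq\cdots\subsetneq Me_kM$. In particular, $d\le|M|$. (2) If $h$ maps $T^+$ onto $S$ and the language is accepted by a deterministic parity automaton with $p$ priorities, then $d\le p+1$.*

**Theorem 10.** *Finite games with a lasso table of depth $d$ can be solved in time $(|V|\,|M|)^{O(d)}$ and, simultaneously, in space polynomial in $|V|$ and $|M|$.*

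The proof of Lemma 7 also constructs a winning strategy. Its memory consists of one subgame and one box per level of the recursion, which takes polynomially many bits.

## 4 Liveness Synthesis

We extend Theorem 10 first to recursive programs and then to families of DFAs.

### 4.1 From Recursive Programs to Finite Games

A *pushdown game* has control states $C$, stack symbols $\Gamma$, an owner for each pair $(c,\gamma)$, and an initial pair $(c_0,\gamma_0)$. Its rules are labeled by boxes and have one of the forms

$$(c,\gamma)\xrightarrow{a}(c',\gamma'),\qquad (c,\gamma)\xrightarrow{a}(c',\gamma'\gamma''),\qquad (c,\gamma)\xrightarrow{a}(c',\varepsilon).$$

Plays that empty the stack are won by prover. All other plays are judged as in Section 3.

An *ω-context-free game* [18] is a grammar $G$ whose non-terminals are divided between the players. The owner of the leftmost non-terminal chooses the rule. At a sentential form $wX$ with $w$ terminal, only rules ending in a non-terminal are allowed. Refuter wins iff such forms occur infinitely often and the terminal prefixes converge to an infinite word outside the specified language.

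This is a pushdown game with $|M|$ control states and $O(|G|\,|M|)$ rules. The stack holds the unprocessed part of the sentential form, with the last symbol marked. Long right-hand sides are pushed in several steps. The control state multiplies up the boxes of the popped terminals. A rule for the marked symbol emits this product as its label and resets the state to $\mathrm{id}$. All other labels are $\mathrm{id}$, and pairs without a rule are given to refuter.

We turn a pushdown game into a finite *summary game*. Its main vertices are tuples $(c,\gamma,R,m)$, owned by the owner of $(c,\gamma)$. The set $R\subseteq C\times M$ is prover's claim about how the current call may return, and $m$ is the box produced in this call so far. The initial vertex is $(c_0,\gamma_0,C\times M,\mathrm{id})$. The three kinds of rules are treated as follows.

- An internal rule leads to $(c',\gamma',R,ma)$ with label $a$.
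- After a push rule, prover picks a claim $R'$. Refuter either *enters* the call, moving to $(c',\gamma',R',\mathrm{id})$ with label $a$, or *jumps* to some $(c'',\sigma)\in R'$, moving to $(c'',\gamma'',R,ma\sigma)$ with label $a\sigma$.
- A pop rule leads to a dead end, which prover wins iff $(c',ma)\in R$.

Auxiliary edges are labeled $\mathrm{id}$. The summary game is larger than the pushdown game by a factor of $2^{O(|C||M|)}$.

**Proposition 11.** *The player who wins the summary game wins the pushdown game.*

The claims range over boxes rather than over states of an exponentially large automaton. This step alone saves one exponential for recursive programs. Theorem 10 then removes the remaining need for a deterministic automaton.

### 4.2 From Families of DFAs to Boxes

A *family of DFAs* [1] consists of a complete deterministic *leading automaton* $(Q,q_0,\delta)$ over $T$ and a DFA $D_q$ for every $q\in Q$. It is a *saturated family for* an ω-regular language $L$ if, for all $u\in T^*$ and $v\in T^+$ with $\delta(q_0,u)=\delta(q_0,uv)=q$,

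$$uv^\omega\in L\iff v\in L(D_q).$$

DFAs for $\{u\#v\mid uv^\omega\in L\}$ [3] are a special case.

A lasso table yields a saturated family of polynomial size. Use right multiplication in $M$ for all the automata, and let $D_\tau$ accept in $\rho$ iff $\tau\rho^\omega\in\mathit{Acc}$.

For the converse, the transition monoid of the family may be exponential. We avoid it by assigning boxes to the *transitions* of the leading automaton. Rotating a period does not change the infinite word, and this makes the right congruences given by the $D_q$ two-sided on paths. The argument is related to the description of syntactic congruences by Maler and Staiger [16].

**Proposition 12.** *From a saturated family for $L$, one can compute in polynomial time a lasso table over the alphabet $Q\times T$ with the following property. A word $a_1a_2\ldots$ with run $q_0q_1\ldots$ is in $L$ iff the table accepts $(q_0,a_1)(q_1,a_2)\ldots$.*

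It thus suffices to store the state of the leading automaton in the vertices or control states of the game.

### 4.3 Complexity

We begin with the lower bounds.

**Theorem 13.** *For lasso tables, and hence for saturated families, (1) solving finite games is PSPACE-hard and (2) solving ω-context-free games is EXPTIME-hard. (3) Under the exponential time hypothesis, finite games with a lasso table cannot be solved in time $f(d)\cdot N^{o(d)}$ for any computable $f$, where $N$ is the input size.*

Part (3) shows that the exponent in Theorem 10 has the right order. Parity games, in contrast, are fixed-parameter tractable in the number of priorities [4].

The overall algorithm has three steps. It builds the table if necessary, builds the summary game if the program is recursive, and calls Solve.

**Theorem 14.** *For specifications given as lasso tables or saturated families of DFAs, solving finite games is PSPACE-complete, and solving ω-context-free or pushdown games is EXPTIME-complete. For a Büchi automaton with $n$ states, the algorithm solves ω-context-free games in time $|G|^{O(n)}\cdot 2^{2^{O(n^2)}}$.*

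Proposition 12 depends on the DFA giving its verdict after one period. The last result shows that this is essential unless PSPACE = EXPTIME.

**Theorem 15.** *Solving finite games is EXPTIME-hard if the ω-regular specification $L$ is given by a DFA $D$ such that, for all $u\in T^*$ and $v\in T^+$, we have $uv^\omega\in L$ iff $vv\in L(D)$.*

## A Details on Section 2

**Proof of Proposition 3.** Restrict the automaton to its reachable states. It is complete, because every finite word extends to a word in $L_k$. Let $T_j$ contain the letters of index at most $j$. We show by induction that every non-empty set $C$ of states closed under $T_j$ has at least $2^j$ elements. The case $j=0$ is trivial.

Let $j\geq 1$ and consider the minimal non-empty subsets of $C$ that are closed under $T_{j-1}$. They are pairwise disjoint and strongly connected under $T_{j-1}$. Every state of $C$ reaches one of them by a word over $T_{j-1}$.

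Suppose there is only one, and let $q$ be a state in it. Then there are $x,y\in T_{j-1}^*$ such that $a_jx$ and $b_jy$ lead from $q$ to $q$. Let $u$ lead from the initial state to $q$. The runs on $u(a_jx\,b_jy)^\omega$ and $u(a_jx\,a_jx\,b_jy)^\omega$ have the same recurring transitions, but only the first word is in $L_k$. This is a contradiction.

So there are at least two such subsets, each of size at least $2^{j-1}$. ∎

## B Details on Section 3

**Proof of Lemma 5.** (1) Let a phase start with box $m\in\Lambda$, and let its labels so far have product $\sigma\in\Lambda_m$. Then $\sigma x$ is a loop of $m$ for some $x$, so $m\sigma x=m$. Thus $m\sigma$ is a prefix of $m$ and belongs to $\Lambda$, and the play does not stop.

(2) Infinitely many phases start with the same box $m$. Apply Lemma 1 with their starting points as cut points. The labels contract to $me^\omega$, where $e$ is a loop of $m$.

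Each block with product $e$ begins with a complete phase that started with $m$. Hence $e$ has a prefix outside $\Lambda_m$. By the definition of $\Lambda_m$, the pair $(\tau m,e)$ favors $P$. By invariance under contraction, $P$ wins the play. ∎

**Proof of Lemma 7.** We use induction on the height of the call tree. The case $\Lambda=\emptyset$ is immediate.

Otherwise, Lemma 5(1) shows that a phase starting in $(v,m)$ is a play from $v$ of the subgame $(\bar P,\tau m,\Lambda_m,X_m)$. If the phase is never completed, it has the same winner in that subgame as the whole play has in the given one. For dead ends this is clear. For infinite phases it follows by contracting $\tau$ and the earlier labels to $\tau m$.

Let $Z$ be the final value, and let a phase start in $(v,m)\in Z$. The last iteration removed nothing, so the recursive call for $m$ did not return $v$. By induction, $P$ has a strategy under which the phase is either never completed and won by $P$, or completed in $Z\cup X$. In $X$ she has won, and in $Z$ she repeats the argument. If this continues forever, she wins by Lemma 5(2).

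Now let a phase start in a position $(v,m)$ that was removed in iteration $j$. By induction, $\bar P$ wins the subgame of the corresponding call. So she can ensure that the phase is either never completed and won by her, or completed outside $Z'\cup X$, where $Z'$ is the value in iteration $j$. In the second case, either the play stops and $\bar P$ wins, or the new position was removed before iteration $j$. An induction on $j$ shows that $\bar P$ wins.

Applying both arguments to the positions $(v,\mathrm{id})$ proves the lemma. ∎

**Proof of Lemma 9.** (1) We use the stability of finite monoids [19]: if $MsM=MtM$, then $s\in tM$ implies $t\in sM$, and $s\in Mt$ implies $t\in Ms$.

Fix $i<k$ and write $\tau=\sigma_1\cdots\sigma_i$, $e=e_i$, $\sigma=\sigma_{i+1}$, and $g=e_{i+1}$. We have $e=\sigma x$ for some $x$, and $\sigma=\sigma g$. Therefore $MeM\subseteq M\sigma M\subseteq MgM$.

Suppose the three ideals are equal. Stability gives $\sigma\in eM$, hence $e\sigma=\sigma$. It also gives $g=y\sigma$ for some $y$. For $z=gx$ we obtain

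$$\sigma z=\sigma x=e,\qquad z\sigma=y\sigma x\sigma=ye\sigma=y\sigma=g.$$

The sequence $\tau\,\sigma\,z\,\sigma\,z\ldots$ thus contracts both to $\tau e^\omega$ and to $(\tau\sigma)g^\omega$. The two pairs favor the same player, contrary to the definition of a nest.

(2) If $e_i=\mathrm{id}$ with $i<k$, then $\sigma_{i+1}=e_{i+1}=\mathrm{id}$, and two consecutive pairs favor prover. So only the last loop can be $\mathrm{id}$. It therefore suffices to show $k\le p$ for nests in which all $e_i$, and hence all $\sigma_i$, lie in $S$.

Let the parity automaton have $K$ states. Choose words $s_i$, $x_i$, and $y_k$ with $h(s_i)=\sigma_i$, $\sigma_{i+1}h(x_i)=e_i$, and $h(y_k)=e_k$. For $i<k$, define

$$y_i=s_{i+1}\,y_{i+1}^K\,x_i,\qquad w_1=s_1,\qquad w_{i+1}=w_i\,y_i^K\,s_{i+1}.$$

Then $h(y_i)=e_i$ and $h(w_i)=\sigma_1\cdots\sigma_i$. So the words $w_iy_i^\omega$ are alternately accepted and rejected. Let $I_i$ be the set of recurring states in the run on $w_iy_i^\omega$.

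After $w_iy_i^K$, this run visits only states of $I_i$. The word $w_{i+1}y_{i+1}^K$ is a prefix of $w_iy_i^{K+1}$. While reading its suffix $y_{i+1}^K$, the automaton repeats a state at a block boundary, so it visits all of $I_{i+1}$. Hence $I_{i+1}\subseteq I_i$.

Since acceptance alternates, the maximal priorities of $I_1,\ldots,I_k$ strictly decrease. This gives $k\le p$. ∎

**Proof of Theorem 10.** Consider nested calls $C_0,\ldots,C_k$ with non-empty sets $\Lambda$, where $C_0$ is the initial call. Let $\sigma_i$ be the value of $m$ for which $C_{i-1}$ invokes $C_i$. The box parameter of $C_i$ is then $\sigma_1\cdots\sigma_i$.

The set $\Lambda$ of $C_i$ consists of the prefixes of those loops $e$ of $\sigma_i$ for which $(\sigma_1\cdots\sigma_i,e)$ favors the player of $C_i$. Choose such a loop $e_i$, with prefix $\sigma_{i+1}$ if $i<k$. As the players alternate, this is a nest, so $k\le d$.

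Including a base case, at most $d+2$ calls are active at a time. Each stores polynomially many bits, and $d\le|M|$ by Lemma 9. Each call makes at most $(|V||M|+1)\,|M|$ recursive calls and polynomially many other steps. Correctness is Lemma 7. ∎

## C Details on Section 4

### C.1 Details on Subsection 4.1

**Proof of Proposition 11.** Let $P$ win the summary game with strategy $s$. In the pushdown game, she maintains a play $\pi$ of the summary game that conforms to $s$. In $\pi$, every pending call has been entered and every maximal completed call has been replaced by a jump. The last vertex $(c,\gamma,R,m)$ of $\pi$ shows the current control state and top symbol, and $m$ is the product of the labels since the last pending push (or since the start).

Player $P$ chooses rules as $s$ does after $\pi$. Internal rules are appended to $\pi$.

*Push.* If $P$ is prover, she extends $\pi$ by the claim $R'$ chosen by $s$ and by the entering move. If $P$ is refuter, let $J$ be the set of pairs to which $s$ jumps in response to some claim. Against $R'=(C\times M)\setminus J$, the strategy cannot jump, so it enters. She extends $\pi$ accordingly.

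*Pop.* Suppose the rule completes a call with claim $R'$ and leads to state $c''$. Let $\sigma$ be the product of the labels after the matching push, up to and including the pop. Since $s$ is winning, $(c'',\sigma)\in R'$ if $P$ is prover, and $(c'',\sigma)\in J$ if $P$ is refuter.

Player $P$ cuts $\pi$ back to the choice of the push rule and appends a claim followed by the jump to $(c'',\sigma)$. Prover uses the claim $R'$. Refuter uses a claim that $s$ answers with this jump. In both cases the new play conforms to $s$ and the invariant holds.

A finite pushdown play ends in a dead end or with the empty stack. The corresponding summary play ends with the same winner, who must be $P$.

An infinite pushdown play factors into maximal completed calls, internal steps outside such calls, and pushes that are never matched. Once a factor is finished, its image in $\pi$ is never cut back. These images form an infinite play conforming to $s$. Up to occurrences of $\mathrm{id}$, its labels are a contraction of those of the pushdown play. Hence $P$ wins. ∎

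### C.2 Details on Subsection 4.2

**Proof of Proposition 12.** Assume all states in $Q$ are reachable. For $p\in Q$ and $x,y\in T^+$, let $(p,x)\sim(p,y)$ if $\delta(p,x)=\delta(p,y)$ and

$$xz\in L(D_p)\iff yz\in L(D_p)\qquad\text{for all } z\in T^* \text{ with }\delta(p,xz)=p.$$

The class $[p,x]$ is determined by $p$, by $\delta(p,x)$, and by the state of $D_p$ after $x$. So there are at most $|Q|\sum_p|D_p|$ classes. Short representatives are found by reachability in $Q\times D_p$, and $\sim$ is decided by reachability in $Q\times D_p\times D_p$.

*Multiplication.* Clearly $(p,x)\sim(p,y)$ implies $(p,xw)\sim(p,yw)$. We claim that it also implies $(r,wx)\sim(r,wy)$ whenever $\delta(r,w)=p$. Let $u$ lead to $r$ and let $\delta(r,wxz)=r$. Saturation gives

$$wxz\in L(D_r)\iff u(wxz)^\omega\in L\iff uw(xzw)^\omega\in L\iff xzw\in L(D_p).$$

The same holds for $y$, and the two right-hand sides agree because $\delta(p,xzw)=p$. This proves the claim.

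Hence the classes, together with a zero, form a semigroup $S$. The product $[p,x][p',y]$ is $[p,xy]$ if $\delta(p,x)=p'$, and $0$ otherwise. We set $h(p,a)=[p,a]$.

*Acceptance.* A sequence is accepted if one of its finite prefixes has product $0$. Any other sequence has the form $[p_1,x_1][p_2,x_2]\ldots$ with matching states. We accept it iff $ux_1x_2\ldots\in L$, where $u$ leads to $p_1$. It remains to show that this does not depend on $u$ or on the representatives. Invariance under contraction and the claimed property then follow.

By Lemma 1, the sequence contracts to some $\tau e^\omega$ with $\tau e=\tau\neq0$ and $e$ idempotent. So $e$ is a class of cycles at a state $p$. Let $E=\{x\mid[p,x]=e\}$, and let $U$ be the set of words leading to $p$. For all choices, the word $w=ux_1x_2\ldots$ lies in $UE^\omega$. Taking $z=\varepsilon$ in the definition of $\sim$ shows that $E$ is contained in $L(D_p)$ or disjoint from it.

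Let $L'$ be whichever of $L$ and its complement contains $w$. Take an accepting run on $w$ of a Büchi automaton for $L'$. It has the same state at two boundaries of $E$-blocks, with a final state in between. Thus $u'v^\omega\in L'$ for some $u'\in UE^*\subseteq U$ and $v\in E^+=E$. By saturation, $w\in L$ iff $E\subseteq L(D_p)$.

This condition is independent of the choices, and it also gives a polynomial-time lasso test. ∎

### C.3 Details on Subsection 4.3

**Proof of Theorem 13.** Parts (1) and (3) share a construction. Let $\Phi=Q_kx_k\ldots Q_1x_1\,\varphi$, where the variables range over finite domains and the universal ones are Boolean. The formula $\varphi$ is a conjunction of clauses, each a disjunction of literals $x_i=a$.

In each round of the game, prover picks a clause. Refuter then picks one of its literals $x_i=a$, which emits the letter $(i,a)$.

The semigroup consists of the letters and of elements $(i,\top)$. In a product, the larger index prevails. For equal indices, equal factors are kept and distinct factors yield $(i,\top)$.

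Given an infinite sequence, let $i$ be its largest recurring index. The sequence is *stable* if exactly one element of index $i$ recurs and this element is not $(i,\top)$. Both $i$ and stability are invariant under contraction. Refuter wins if $x_i$ is existential and the sequence is stable, or if $x_i$ is universal and the sequence is not stable. The table has polynomial size. We show that refuter wins iff $\Phi$ is true.

Suppose $\Phi$ is true. Refuter maintains an assignment that obeys fixed Skolem functions, and always picks a true literal. After picking a universal variable, she flips it and recomputes the existential ones, which affects only smaller indices. Let $i$ be the largest recurring index. Eventually the variables of larger index are constant. If $x_i$ is existential, it is then constant too, and the play is stable. If it is universal, its emitted values alternate. Refuter wins in both cases.

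Suppose $\Phi$ is false. Prover maintains an assignment that obeys a falsifying strategy for the universal variables, and always picks a false clause. If refuter answers $x_i=a$ with $x_i$ existential, prover sets $x_i$ to $a$ and recomputes the universal variables. Let $i$ be the largest recurring index. If $x_i$ is existential, consecutive emitted values differ, so the play is not stable. If it is universal, it is eventually constant, and refuter always emits the other Boolean value. Prover wins in both cases.

Quantified Boolean formulas now give (1).

For (3), take a graph with $n\geq k$ vertices and $k$ existential variables ranging over them. For $i\ne j$ and every pair $a,b$ of equal or non-adjacent vertices, add the clause

$$\bigvee_{a'\ne a}x_i=a'\ \vee\ \bigvee_{b'\ne b}x_j=b'.$$

The formula is true iff there is a $k$-clique. The instance has size polynomial in $n$. Chains of principal ideals have length at most $2k+1$, so $d\le2k+1$ by Lemma 9. Under the exponential time hypothesis, $k$-clique has no algorithm with running time $f(k)\,n^{o(k)}$ [7].

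For (2), we use that it is EXPTIME-hard to decide whether a given player, here refuter, can force the empty stack in an unlabeled pushdown game without dead ends [6, 22].

The terminals are pairs of control states. Together with a zero they form a semigroup, in which $(c,c')(c',c'')=(c,c'')$ and all other products are $0$. A sequence is accepted iff one of its finite prefixes has product $0$. The grammar has the initial symbol $I$ and the rules

$$I\to(c_0,c_0)\,\gamma_0\,B\,I,\qquad B\to(c,c_0),\qquad\gamma\to\langle c,\gamma\rangle,\qquad\langle c,\gamma\rangle\to(c,c')\,w,$$

for all $c$, all $\gamma$, and all pushdown rules $(c,\gamma)\to(c',w)$. The non-terminal $\langle c,\gamma\rangle$ belongs to the owner of $(c,\gamma)$, and all others belong to refuter.

Refuter announces the control state whenever she rewrites $\gamma$ or $B$. A wrong announcement produces $0$, and she loses. With correct announcements, the derivation from each $\gamma_0$ simulates the pushdown game. She wins iff all these derivations terminate, which she can ensure iff she can force the empty stack. ∎

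**Proof of Theorem 14.** The lower bounds follow from Theorem 13 and the encoding in Subsection 4.1. For the upper bounds, Proposition 12 and a product with the leading automaton reduce families to tables in polynomial time.

Theorem 10 gives membership in PSPACE for finite games. For pushdown games, the summary game has exponential size and $d\le|M|$ is polynomial. Theorem 10 and Proposition 11 therefore give exponential time.

For a Büchi automaton with $n$ states, we have $|M|\le3^{n^2}+1$. Its language has a deterministic parity automaton with $O(n)$ priorities [20], so $d=O(n)$ by Lemma 9. This automaton is used only in the analysis. The summary game of an ω-context-free game has $|G|\cdot2^{O(|M|^2)}$ vertices, and Theorem 10 yields the stated bound. ∎

**Proof of Theorem 15.** Consider games on programs with a finite control graph and Boolean variables $x_1,\ldots,x_k$, all initially $0$. An instruction flips a variable, branches on a variable, lets one of the players choose a successor, or fails. Prover has to avoid failure. These games are EXPTIME-hard, since they simulate alternating polynomial space [6], with the tape in the variables and the state and head position in the control graph.

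The alphabet has *flips* $f_i$ and *tests* $t_{i,b}$ for $b\in\{0,1\}$. Along a word, the *recorded value* of $x_i$ starts at $0$, is flipped by $f_i$, and is set to $b$ by $t_{i,b}$. A test is *wrong* if it changes the recorded value. The ω-regular language $L$ contains the words with finitely many tests, and those in which the largest index tested infinitely often has finitely many wrong tests.

The DFA $D$ stores the largest index tested so far, its recorded value, and whether one of its tests other than the first was wrong. It accepts iff there was no such wrong test, and it has $O(k)$ states. On $vv$, it checks every pair of cyclically consecutive tests of the largest index tested in $v$. Hence $uv^\omega\in L$ iff $vv\in L(D)$.

The finite game follows the control graph without storing the variables.

- A flip of $x_i$ emits $f_i$, and failure is a dead end of prover.
- At a branch on $x_i$, prover announces a value $b$. Refuter either takes branch $b$, or emits $t_{i,b}$ and moves to a restart gadget.
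- In the gadget, prover decides for each $i$ in turn whether to emit $f_i$. Refuter then either moves to the initial instruction, or emits some $t_{i,0}$ and repeats the gadget.

If prover wins the program game, she follows her strategy, announces the recorded values, and resets them to $0$ in the gadget. She never fails and no test is wrong, so she wins.

Otherwise, refuter can force failure in the program game. She follows that strategy and emits a test exactly when a wrong one is available. Every attempt then ends in failure or in a wrong test. If failure never occurs, there are infinitely many tests and all of them are wrong, so the word is outside $L$. ∎
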